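# Adaptive Crawling with Linked Cautious Users Is PSPACE-Hard to Approximate Within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—A socialbot collects private data by sending friend requests and adapting to what it learns. In the model of Li, Pan, Tong and Pan, a cautious user accepts only after sharing enough mutual friends with the bot, and no two cautious users are linked. Under that assumption, the best attack on a single target is easy to compute. We show that once cautious users may be linked, it cannot be approximated in polynomial time unless P = PSPACE. For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that it is PSPACE-hard to distinguish two kinds of $n$-user networks. In the first, $n^{\varepsilon}$ adaptive requests reach the target with probability at least $1-2^{-n^\gamma}$. In the second, every attacker with $(1-\varepsilon)n$ requests succeeds with probability at most $2^{-n^\gamma}$. The networks have maximum degree six, thresholds one and two, and independent links of probability $1/2$ or $1$. If the topology is known and only the answers of the other users are random, the same holds with $n^{1-\varepsilon}$ in place of $(1-\varepsilon)n$. As consequences, good attacks on such networks need not have polynomial-size descriptions unless PSPACE = AM, and the expected cost of evaluating a size-$S$ monotone circuit on uniform bits is PSPACE-hard to approximate within $S^{1-\varepsilon}$.

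**Index Terms**—Adaptive Crawling, Threshold Models, Hardness of Approximation, Interactive Proofs

## I. Introduction

Users of an online social network show their friends much more than they show strangers, so an attacker can gather private data by befriending them. Adaptive crawling models this attack as a sequential decision problem in which each accepted request uncovers more of the network [1], [2], [3]. Its purpose is defensive: the value of the best attack measures how exposed the users are.

Li, Pan, Tong and Pan [1] added *cautious* users, who accept a request only when the number of mutual friends reaches a threshold. They showed that their problem, ACCU, is not adaptive submodular, and studied a greedy strategy through an adaptive submodular ratio. They assume that cautious users are not linked to each other. Yet a user who relies on the judgment of friends may have friends who do the same. The attacker must then work through several layers, and the acceptance of one cautious user helps to convince the next.

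In this paper we ask whether the exposure of a user can be estimated when such links are present. We prove that in the worst case it cannot, unless P = PSPACE. This remains so if we only want to tell a user who is reachable with very few requests from one who withstands requests to almost the entire network.

PSPACE-hardness proofs for stochastic optimization usually force the player to decide before the relevant coins are tossed. Two features of crawling stand in the way. First, a crawler chooses its own order of play. With a nearly linear budget, it can inspect many coins in advance and try many continuations of the same history. Second, acceptance is monotone. The network can check that a user has accepted, but cannot check that a user has declined, so the attacker may hold many conflicting histories and combine their pieces.

To overcome the first obstacle, we draw the challenges of an interactive proof from a large table of coins, in a way that stays sound when the attacker can preview many of them. To overcome the second, we check the transcript with a monotone circuit that keeps conflicting histories apart. Our contributions are as follows; all crawling results allow links among cautious users.

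- With hidden links, it is PSPACE-hard to distinguish near-certain success with $n^\varepsilon$ requests from exponentially unlikely success with $(1-\varepsilon)n$ requests (Theorem 3). With a known topology, the gap is $n^\varepsilon$ versus $n^{1-\varepsilon}$ (Theorem 2). The problem lies in PSPACE and $n$ requests achieve whatever is achievable, so both the complexity class and the exponent are best possible.
- The optimal benefit is PSPACE-hard to approximate, even with a nearly linear increase in budget (Corollary 1). Unless PSPACE = AM, even unlimited preprocessing cannot always produce a good strategy of polynomial size (Corollary 2).
- Stochastic evaluation of monotone circuits of size $S$, with unit costs and uniform inputs, is PSPACE-hard to approximate within $S^{1-\varepsilon}$ (Corollary 3).

**Related Works.** Guarantees for adaptive crawling [1], [2], [3] build on the adaptive submodularity framework of Golovin and Krause [4]. That paper also gives a polynomial inapproximability bound for general adaptive maximization with an enlarged budget, using a correlated prior. All random variables in our instances are independent.

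The PSPACE-hardness of decision making under uncertainty goes back to Papadimitriou [5]. The closest earlier work is that of Condon, Feigenbaum, Lund and Shor [6], who used interactive proofs to make several stochastic problems PSPACE-hard to approximate. A constant-factor result for online matching appears in [7]. In these problems the rules fix when the randomness is revealed, and the player has no spare budget with which to preview it. For stochastic evaluation of monotone formulas, NP-hardness was obtained in [8] using nearly deterministic inputs.

Without randomness, our problem is related to minimum monotone satisfying assignment and target set selection. For these, see the $2^{\log^{1-o(1)}n}$-type lower bounds of [9], [10], [11], the conditional polynomial bounds of [12], [13], and the parameterized bounds of [14]. These problems lie in NP, and their solutions are short lists, so they do not capture the difficulty of adapting.

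Our proof uses several known ideas. The interactive proof is Shen's version of Shamir's protocol [15], [16], analyzed round by round as in [17]. Sampling a large random table comes from bounded-storage cryptography [18], and our test on the sampled coins is the dual of the tribes function [19]. Umans [20] used dispersers to amplify gaps in assignment weight, Marx [21] used hashing to obtain gaps for monotone circuits, and self-composition of monotone instances appears in [9]. One-way gadgets for undirected threshold networks appear in [11].

**Organization.** Section II defines the models and a probing game on circuits. Section III proves that this game is hard. Section IV transfers the result to crawling and derives the consequences. Section V concludes.

## II. Problem Formulation

Logarithms are to base two, and $[r]=\{1,\dots,r\}$.

### A. Models

**Network Model.** The network is an undirected graph $G=(V,E,p)$ with $n$ users, not counting the attacker. Each link $uv\in E$ exists independently with probability $p_{uv}$. The attacker knows all parameters and starts with no friends. When a user accepts, the attacker sees which links at that user exist.

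**Acceptance Model.** The users are partitioned into reckless users $V_R$ and cautious users $V_C$. A reckless user $u$ accepts independently with probability $q_u$, and gives the same answer if asked again. A cautious user $v$ accepts exactly when existing links join it to at least $\theta_v\ge1$ current friends of the attacker.

Unlike [1], we allow links inside $V_C$. We therefore also drop the companion assumption that each cautious user $v$ has at least $\theta_v$ reckless neighbors.

**Benefit Model.** The attacker gains $B_f(u)$ from each friend $u$, and $B_{fof}(u)\le B_f(u)$ from each non-friend $u$ who is linked to a friend.

### B. Problem Definition

A strategy chooses each request from the observations so far. It has *budget* $k$ if it never sends more than $k$ requests. A randomized strategy is a mixture of deterministic ones, so upper bounds on success need only be proved for deterministic strategies.

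**Definition 1 (Linked ACCU).** *Given a network and a budget $k$, maximize the expected benefit. For a target user $v^*$, let $\mathrm{Succ}(k)$ be the largest probability with which a strategy of budget $k$ befriends $v^*$.*

**Observation 1.** *If no two cautious users are linked, then $\mathrm{Succ}(k)$ is computable in polynomial time.*

*Proof.* Assume that $v^*$ is cautious, as the other case is trivial. Asking a neighbor $u$ of $v^*$ yields a mutual friend independently with probability $q_up_{uv^*}$, and no other request helps. It is optimal to ask the $k-1$ neighbors with the largest such probabilities, or all of them if there are fewer, and then $v^*$. Indeed, by induction, the best continuation after any first request is to ask the best remaining neighbors, whatever the answer was. So a fixed set is optimal, and its success probability follows by dynamic programming. □

**Observation 2.** *In Linked ACCU, $n$ requests are as good as any larger number, and the optimal benefit and $\mathrm{Succ}(k)$ are computable in polynomial space.*

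*Proof.* The attacker can predict the answer of any cautious user, so no user needs to be asked twice. The game tree thus has polynomial depth and can be evaluated depth first. The product of the denominators of the input numbers is a common denominator for all values that arise. □

### C. Probing Monotone Circuits

A *monotone circuit* consists of inputs, AND gates with two inputs, and OR gates with at most two inputs. An OR gate without inputs is the constant 0, and there is no constant 1. Larger gates abbreviate binary trees. The size is the number of nodes. We write $C(Z)$ for the output when exactly the inputs in $Z$ are on.

Suppose $C(Z)=1$. Walk back from the output, following both inputs of every AND gate and one fixed input that is on at every OR gate. The set of nodes reached is a *derivation* from $Z$.

**Definition 2 (Probing Game).** *The inputs of $C$ are independent fair coins. A strategy probes coins adaptively. It* certifies *$C$ if $C(Z)=1$, where $Z$ is the set of probed coins that showed 1.*

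## III. The Reduction and Its Theoretical Guarantees

We reduce from deciding the truth of a quantified Boolean formula $\psi=Q_1z_1\cdots Q_\nu z_\nu\,\varphi$ with $\varphi$ in 3-CNF. This problem is PSPACE-complete. Let $N$ be the length of $\psi$. By padding, we may assume that $N$ exceeds any given constant.

### A. Two Known Tools

We include a proof of the first tool because we need it in a round-by-round form.

**Lemma 1** ([15], [16]). *Let $\mathbb F$ be a finite field and $\Delta=3N$. For some $R\le 2N^2$ there is a polynomial-time verifier of transcripts $(h_1,r_1,\dots,h_R,r_R)$, where each $h_j$ is a univariate polynomial of degree at most $\Delta$ and each challenge $r_j$ lies in $\mathbb F$, with the following properties.*

*(a) If $\psi$ is true, a prover can choose each $h_j$ from $r_1,\dots,r_{j-1}$ so that the transcript is accepted for every sequence of challenges.*

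*(b) If $\psi$ is false, each prefix $\tau=(h_1,r_1,\dots,h_j)$ has a set $\mathrm{Bad}(\tau)\subseteq\mathbb F$ of size at most $\Delta$, such that every accepted transcript has $r_j\in\mathrm{Bad}(h_1,r_1,\dots,h_j)$ for some $j$.*

*Proof.* Read $\neg z$ as $1-z$, and let $g$ be the product over all clauses of $1-\prod(1-\text{literal})$. For a polynomial $f$ with restrictions $f_0,f_1$ to $z_i=0,1$, define
$$\forall_i f=f_0f_1,\qquad \exists_i f=1-(1-f_0)(1-f_1),\qquad \Lambda_i f=(1-z_i)f_0+z_if_1 .$$
Let $O_1,\dots,O_R$ be the sequence $Q_1,\Lambda_1,Q_2,\Lambda_1,\Lambda_2,\dots,Q_\nu,\Lambda_1,\dots,\Lambda_\nu$. Put $g_R=g$ and $g_{j-1}=O_jg_j$. Every $g_j$ has degree at most $\Delta$ in each variable, and the constant $g_0$ is the truth value of $\psi$.

The verifier keeps a point $a\in\mathbb F^\nu$ and a value $\omega$, initially $a=0$ and $\omega=1$. Before round $j$, the *claim* is that $g_{j-1}(a)=\omega$. If $O_j$ acts on $z_i$, the verifier checks that $O_jh_j$ equals $\omega$ at $z_i=a_i$. It then sets $a_i=r_j$ and $\omega=h_j(r_j)$. At the end it checks that $g(a)=\omega$.

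Let $h_j^*$ be $g_j$ with every variable except $z_i$ fixed according to $a$. Sending $h_j^*$ keeps the claim true and passes all checks, which proves (a).

For (b), let $\mathrm{Bad}(\tau)$ be the set of roots of $h_j-h_j^*$ if this polynomial is nonzero, and empty otherwise. In an accepted transcript the first claim is false and the last is true. In a round where the claim becomes true, the check forces $h_j\ne h_j^*$, while $h_j(r_j)=h_j^*(r_j)$. □

**Lemma 2** ([22]). *For all constants $\alpha,\delta\in(0,1)$ there is a constant $c_0\geq 1$ with the following property. Let $L\ge\kappa\ge2$ and $1\le\mu\le(1-\alpha)\kappa$ be integers, let $M=2^\mu$, and let $D$ be the least power of two with $D\ge L^{c_0}$. There is a map $\Gamma:\{0,1\}^L\times[D]\to[M]$, computable in time polynomial in $L$, such that for every $P\subseteq[M]$, fewer than $2^\kappa$ strings $x$ satisfy*
$$\Pr_{y\in[D]}[\Gamma(x,y)\in P]>|P|/M+\delta .$$

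*Proof.* Guruswami, Umans and Vadhan [22, Theorem 1.5] construct an explicit extractor for min-entropy $\kappa$ and error $\delta$, with seed length $O(\log L+\log(1/\delta))$ and at least $(1-\alpha)\kappa$ output bits. Keep $\mu$ output bits and ignore surplus seed bits. If $2^\kappa$ strings satisfied the inequality, then on the uniform distribution over them the test $P$ would distinguish the output from uniform with advantage greater than $\delta$. □

**Parameters.** Let $b$ be the least power of two with $b\ge N$. Take $\mathbb F=\mathrm{GF}(2^{b\log b})$, which can be constructed in deterministic polynomial time [23]. We identify $\mathbb F$ with $[b]^b$, so a challenge is a word of $b$ symbols. A transcript is then a string of $L=R(\Delta+2)b\log b$ bits. For a shorter string $u$, let $\bar u$ be $u$ padded with zeros to length $L$.

For each power of two $M\geq 2$ with $M^2\le2^L$, apply Lemma 2 with $\alpha=1/2$, $\delta=1/5$ and $\kappa=2\log M$. This gives a map $\Gamma_M$ whose value $D=2^d$ does not depend on $M$. Since $1/4+1/5<1/2$, it has the following property:

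$(*)$ If $P\subseteq[M]$ and $|P|\le M/4$, then fewer than $M^2$ strings $x$ have $\Gamma_M(x,y)\in P$ for at least $D/2$ values of $y$.

Note that $L$ and $D$ are polynomial in $N$.

### B. Drawing Challenges from Coins

The *table* $T_M$ has a *row* for every $(j,y,w)\in[R]\times[D]\times[M]$. A row has a *cell* for every $(i,\sigma)\in[b]\times[b]$, and a cell consists of $d$ fair coins. A cell is *on* if one of its coins is 1, which happens with probability $1-1/D$.

The rows of a prefix $\tau=(h_1,r_1,\dots,h_j)$ are the $D$ distinct rows
$$(j,y,\Gamma_M(\bar\tau,y)),\qquad y\in[D].$$
After $\tau$, the challenge $r=(\sigma_1,\dots,\sigma_b)$ *requires* the cells $(1,\sigma_1),\dots,(b,\sigma_b)$ in every row of $\tau$. A set $Z$ of coins *backs* a transcript if it meets every cell required by its $R$ challenges.

The test is designed so that previewing half of the rows of $\tau$ still leaves any particular challenge exponentially unlikely to have all its cells on.

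**Lemma 3.** *Let $Z$ denote the set of probed coins of $T_M$ that showed 1.*

*(a) If $\psi$ is true, a strategy with at most $RDb^2d$ probes finds an accepted transcript backed by $Z$, except with probability $Rb(3/4)^b$.*

*(b) If $\psi$ is false, then for every strategy with at most $M/4$ probes, the probability that $Z$ backs some accepted transcript is at most $R\Delta M^2e^{-b/2}$.*

*Proof.* (a) Follow the prover of Lemma 1(a). After choosing $h_j$, probe all coins in the rows of the current prefix. These coins are fresh, because different rounds use different rows. Call $\sigma$ available at position $i$ if cell $(i,\sigma)$ is on in all $D$ rows. This has probability $(1-1/D)^D\ge1/4$, independently for different $\sigma$. Hence a given position has no available symbol with probability at most $(3/4)^b$. If every position has one, these symbols form the challenge $r_j$. A union bound over rounds and positions proves (a).

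(b) Say that a probe *touches* the row containing its coin. A prefix becomes *exposed* at the moment when $D/2$ of its rows have been touched. Fix a round $j$, and let $P$ be the set of all $w$ such that some row $(j,y,w)$ is eventually touched. Then $|P|\le M/4$. By $(*)$, fewer than $M^2$ prefixes of round $j$ are ever exposed. Thus every run exposes at most $RM^2$ prefixes.

Call $\tau$ *lucky* if some $r\in\mathrm{Bad}(\tau)$ has all its required cells on. Condition on any history that ends at the moment when $\tau$ becomes exposed. A probe touches only one row, so exactly $D/2$ rows of $\tau$ are untouched, and their coins are still independent and fair. Each challenge requires $bD/2$ distinct cells in these rows. Therefore
$$\Pr[\tau\text{ is lucky}\mid\tau\text{ is exposed}]\le\Delta(1-1/D)^{bD/2}\le\Delta e^{-b/2}.$$
Summing over all prefixes gives
$$\Pr[\text{some exposed prefix is lucky}]\le\Delta e^{-b/2}\sum_\tau\Pr[\tau\text{ is exposed}]\le R\Delta M^2e^{-b/2}.$$

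Finally, suppose $Z$ backs an accepted transcript. By Lemma 1(b), one of its prefixes $\tau$ is followed by a challenge in $\mathrm{Bad}(\tau)$. All rows of $\tau$ were touched and all required cells are on, so $\tau$ is exposed and lucky. □

### C. Checking a Transcript with a Monotone Circuit

There are exponentially many transcripts, so a small circuit cannot test them all. We add $m$ inputs called *keys*, which tell the circuit which transcripts to test. For a bit string $u$ of length at most $L$, let
$$K(u)=\{\Gamma_m(\bar u',y): u'\text{ is a nonempty prefix of }u,\ y\in[D]\}.$$
Thus $|K(u)|\le LD$. A set $Y\subseteq[m]$ of keys *registers* $u$ if $K(u)\subseteq Y$.

**Lemma 4.** *There is an absolute constant $c\geq 4$ with the following property. Let $m\ge LD$ and $M\geq 2$ be powers of two with $m^2,M^2\le2^L$. In time polynomial in $m$ and $M$, one can build a monotone circuit $A_{m,M}$ on $m$ keys and the coins of $T_M$ such that, for all sets $Y$ of keys and $Z$ of coins:*

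*(a) If some accepted transcript is registered by $Y$ and backed by $Z$, then $A_{m,M}(Y\cup Z)=1$.*

*(b) If $|Y|\le m/4$ and $A_{m,M}(Y\cup Z)=1$, then $Z$ backs some accepted transcript.*

*(c) The circuit has at most $m^cM$ nodes, and every derivation has at most $m^c$ nodes.*

*Proof.* **Registers.** A *register* has two wires for each bit position, one for the value 0 and one for the value 1. It *covers* a string $x$ if the wires for the bits of $x$ are on. It *holds* $x$ if exactly those wires are on, and it is *empty* if all wires are off. We use two operations on registers.

- *Computation.* Take a Boolean circuit without constants for a function $f$. De Morgan's laws turn it into a monotone circuit on registers that is larger by a constant factor. If the input holds $x$, the output holds $f(x)$. If the input covers $x$, the output covers $f(x)$. An empty input gives an empty output.

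- *Look-up.* Place $2^\mu$ wires at the leaves of a binary tree, and let $(e_i^0,e_i^1)$ be the wires of bit $i$ of an address register. A tree node on level $i$ computes $(e_i^0\wedge\text{left child})\vee(e_i^1\wedge\text{right child})$. If the register holds an address, the root equals the addressed leaf. If it covers an address whose leaf is on, the root is on. The tree has $O(2^\mu)$ gates, but a derivation follows only one root-to-leaf path and uses $O(\mu)$ of them.

**Construction.** Let $\ell$ range over the first $L^2m^4$ primes. The $\ell$-*name* of a bit string is its integer value modulo $\ell$. The empty string has name 0. For each $\ell$, each $0\le i\le L$ and each $\rho\in\mathbb Z_\ell$, we build a register $X_\ell(i,\rho)$ with $L$ positions.

In $X_\ell(0,0)$, each wire for the value 0 is the OR of all keys. All other wires with $i=0$ are the constant 0. So $X_\ell(0,0)$ holds $0^L$ whenever $Y\neq\emptyset$.

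For $i<L$, $\rho\in\mathbb Z_\ell$ and $\beta\in\{0,1\}$, form a *candidate* register in three steps:

1. From the string in $X_\ell(i,\rho)$, compute the string $x'$ obtained by setting bit $i+1$ to $\beta$.
2. For each $y\in[D]$, compute $\Gamma_m(x',y)$ and look up that key.
3. AND every wire of the register for $x'$ with the results of all $D$ look-ups.

Let $X_\ell(i+1,\rho')$ be the wire-by-wire OR of the candidates with $2\rho+\beta\equiv\rho'\pmod\ell$.

For each final register $X_\ell(L,\rho)$, compute the verifier's decision and the addresses of the $RDb$ required cells. Look up each of these cells, where a cell is the OR of its coins. For fixed $j,y,i$, the look-up is among the $Mb$ cells indexed by $(w,\sigma)$. Let $F_\ell(\rho)$ be the AND of these results and the wire for "accept". The output is
$$A_{m,M}=\bigwedge_\ell\ \bigvee_{\rho\in\mathbb Z_\ell}F_\ell(\rho).$$

**Proof of (a).** Let $x$ be the transcript, and fix $\ell$. By induction on $i$, if $u$ is the length-$i$ prefix of $x$ and $\rho$ is its name, then $X_\ell(i,\rho)$ covers $\bar u$. The induction step holds because all keys looked up for the next prefix belong to $Y$. So a final register covers $x$, and its gate $F_\ell(\rho)$ is on.

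**Proof of (b).** If $Y$ is empty, all registers are empty and the output is off. So assume $Y\ne\emptyset$. By $(*)$, fewer than $m^2$ strings of each length are registered. There are therefore at most $Lm^4/2$ pairs of distinct registered strings of equal length. The difference of such a pair has at most $L$ prime divisors. Hence, for one of our primes $\ell$, registered strings of equal length have distinct names.

For this $\ell$, we claim that $X_\ell(i,\rho)$ holds $\bar u$ if $u$ is a registered string of length $i$ and name $\rho$, and is empty if no such string exists. This is true for $i=0$. Assume it for $i$. A candidate formed from an empty register is empty. A candidate formed from $\bar u$ and $\beta$ holds $\overline{u\beta}$ if $u\beta$ is registered, and is empty otherwise. Every registered string of length $i+1$ arises in this way, and no two have the same name. This proves the claim for $i+1$.

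Since the output is on, some $F_\ell(\rho)$ is on. Its register is not empty, so it holds a single transcript. That transcript is accepted and backed by $Z$.

**Proof of (c).** We have $R,b,L,D\le m$, and all the primes are bounded by a fixed polynomial in $m$. Each computation has size bounded by a fixed polynomial in $L$. So there are $m^{O(1)}$ cell look-ups, and $m^{O(1)}$ nodes outside these look-ups and the table. Each cell look-up has $O(Mb)$ gates, and the table contributes $m^{O(1)}M$ nodes. A derivation uses $O(\log(Mb))=O(L)$ gates and one cell in each cell look-up. All the exponents are absolute constants. □

### D. Theoretical Guarantee

The circuit $A_{m,M}$ cannot be trusted once more than $m/4$ keys are on. To make keys expensive when $\psi$ is false, we let each key be the output of a smaller instance of the same construction.

Fix $\varepsilon\in(0,1)$. Put $t=\lceil(c+2)/\varepsilon\rceil$, and let $m$ be the least power of two with $m\ge(LD)^t$. Define circuits $C_0,\dots,C_t$ as follows.

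- $C_0$ is the OR of $b$ coins.
- $C_j$ is $A_{m,m^j}$ with its own table. Its keys are the outputs of $m$ disjoint copies of $C_{j-1}$, called its *children*.

Since $m$ is polynomial in $N$, the condition $m^{2t}\le2^L$ holds for large $N$. The tables grow with the level so that previewing a table costs as much as certifying many children. The size $S$ of $C_t$ satisfies
$$m^t\le S\le 2bm^t+\sum_{j=1}^t m^{t-j}\cdot m^cm^j\le m^{t+c+1}.\tag{1}$$

When $\psi$ is true, we use the following strategy.

**Algorithm 1:** Certify(a copy of $C_j$)

1. If $j=0$, probe its $b$ coins and return.
2. Run the strategy of Lemma 3(a) on its table. Abort if this fails, and otherwise let $x$ be the transcript found.
3. For each key in $K(x)$, call Certify on the corresponding child.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and a polynomial-time map from formulas $\psi$ to monotone circuits $C$, of size $S\ge N$, with the following properties.*

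*(a) If $\psi$ is true, a strategy with at most $S^\varepsilon$ probes certifies $C$ with probability at least $1-2^{-S^\gamma}$. When it does, there is a derivation with at most $S^\varepsilon$ nodes from the coins it found.*

*(b) If $\psi$ is false, every strategy with at most $S^{1-\varepsilon}$ probes certifies $C$ with probability at most $2^{-S^\gamma}$.*

*Proof.* Take $C=C_t$.

(a) Algorithm 1 visits at most $\sum_{i=0}^t(LD)^i\le2m$ copies and makes at most $m^c$ probes in each. A visited copy of $C_0$ fails with probability $2^{-b}$. Step 2 fails with probability at most $Rb(3/4)^b$. The total failure probability is thus at most $2mRb(3/4)^b\le2^{-b/3}$ for large $N$.

If nothing fails, Lemma 4(a) and induction on the level show that every visited copy is certified. All nodes of unvisited copies are off. By Lemma 4(c), a derivation has at most $m^c$ nodes in each visited copy, not counting its children. So the number of probes and the size of the derivation are both at most
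$$2m^{c+1}\le m^{c+2}\le m^{\varepsilon t}\le S^\varepsilon .$$

(b) Fix a strategy. Say that a copy of $C_j$, with $j\ge1$, is *fooled* if at most $m^j/4$ coins of its table are probed and those showing 1 back an accepted transcript. To bound the probability of this event, condition on all coins outside that table, and stop the strategy after $m^j/4$ probes inside it. Lemma 3(b) then applies. There are at most $m^t$ such copies, so for large $N$,
$$\Pr[\text{some copy is fooled}]\le m^t\cdot R\Delta m^{2t}e^{-b/2}\le2^{-b/3}.$$

Suppose no copy is fooled. We claim that every certified copy of $C_j$ contains at least $(m/4)^j$ probed coins, including those of its descendants. This is clear for $j=0$. Let $j\ge1$. If more than $m/4$ children are certified, the claim follows by induction. Otherwise, Lemma 4(b) gives an accepted transcript backed by the coins found in the table. As the copy is not fooled, more than $m^j/4\ge(m/4)^j$ coins of that table were probed. This proves the claim.

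By (1) and the choice of $t$, for large $N$ we have
$$S^{1-\varepsilon}\le m^{(t+c+1)(1-\varepsilon)}\le m^{t-1}<(m/4)^t .$$
So a strategy with this budget certifies $C$ only if some copy is fooled.

Finally, $S$ is polynomial in $b$. Hence $b/3\ge S^\gamma$ for a suitable $\gamma>0$ that depends only on $\varepsilon$. □

## IV. Hardness of Crawling

### A. From Circuits to Networks

**Lemma 5.** *A monotone circuit of size $S$ can be turned, in polynomial time, into a network of $O(S)$ users that contains a user for each node. All links are certain, all degrees are at most six, and input users have degree at most four. Every non-input user is cautious with threshold one or two. However the input users come to accept, the following hold.*

*(a) Once the inputs of a derivation with $k$ nodes are friends, its output can be befriended with $O(k\log S)$ requests.*

*(b) No neighbor of an input user within this network becomes a friend before that input user does. A gate user becomes a friend only if the gate is on when exactly the befriended inputs are on.*

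*Proof.* First reduce every fan-out to two by inserting balanced trees of one-input OR gates. This multiplies the size by $O(1)$, and the size of a derivation by $O(\log S)$.

Give AND gates threshold two and OR gates threshold one. Replace each wire from $g$ to $g'$ by three new users $u,u',w$, with $\theta_u=\theta_{u'}=1$, $\theta_w=2$, and links
$$gu,\quad gu',\quad uw,\quad u'w,\quad wg'.$$
The degree bounds follow. Once $g$ is a friend, the users $u,u',w$ accept in this order. Following a derivation in topological order proves (a).

For (b), consider the first of $u,u',w$ to become a friend. It is not $w$, which has only one neighbor outside the triple. So it is $u$ or $u'$, and $g$ must already be a friend. Thus no user on a wire accepts before the tail of that wire does. When a gate user accepts, its mutual friends therefore all lie on incoming wires whose tails are friends. Induction over time proves (b). □

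**Theorem 2 (Known Topology).** *For every $\varepsilon\in(0,1/2)$ there is $\gamma>0$ such that it is PSPACE-hard to distinguish*
$$\mathrm{Succ}(n^\varepsilon)\ge1-2^{-n^\gamma}\qquad\text{from}\qquad \mathrm{Succ}(n^{1-\varepsilon})\le2^{-n^\gamma}.$$
*This holds for networks of maximum degree six with thresholds one and two, in which every link is certain and every reckless user accepts with probability $1/2$.*

*Proof.* Apply Theorem 1 with $\varepsilon/2$, and then Lemma 5. Make each coin a reckless user with $q_u=1/2$, and take the output as the target. Then $S\le n=O(S)$.

If $\psi$ is true, carry out the probes as requests and then follow the derivation. This takes $O(S^{\varepsilon/2}\log S)\le n^\varepsilon$ requests.

If $\psi$ is false, note that the answers of cautious users are determined by earlier answers. An attack with $n^{1-\varepsilon}\le S^{1-\varepsilon/2}$ requests is therefore a probing strategy with at most that many probes. By Lemma 5(b), it reaches the target only if it certifies $C$. Halving the $\gamma$ of Theorem 1 gives the stated probabilities. □

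With hidden links, we can place each coin behind users who must be befriended first. This widens the gap to almost the entire network.

**Theorem 3 (Hidden Links).** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that it is PSPACE-hard to distinguish*
$$\mathrm{Succ}(n^\varepsilon)\ge1-2^{-n^\gamma}\qquad\text{from}\qquad \mathrm{Succ}((1-\varepsilon)n)\le2^{-n^\gamma}.$$
*This holds for networks of maximum degree six with thresholds one and two, in which every link has probability $1/2$ or $1$ and every reckless user always accepts.*

*Proof.* Let $\eta=\varepsilon/5$, and take $C$ from Theorem 1 with parameter $\eta$. Label its coins by distinct strings of $\lceil\log S\rceil$ bits. Apply Lemma 2 to strings of this length, with
$$\alpha=\eta,\qquad\delta=\varepsilon/4,\qquad\kappa=\lfloor(1-\eta)\log S\rfloor,\qquad\mu=\lfloor(1-\eta)\kappa\rfloor .$$
We obtain a map $\Gamma'$ with $D'=(\log S)^{O(1)}$ seeds and range $[M']$, where $S^{1-2\eta}/4\le M'\le S$. The network has three parts.

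1. There are $M'$ disjoint paths of $J=\lceil S^{3\eta}\rceil$ users each. The first user of a path is reckless and always accepts. The others are cautious with threshold one.
2. For each coin $z$, a gate $g_z$ computes the AND of the last users of the paths $\Gamma'(z,y)$, $y\in[D']$. This circuit is converted by Lemma 5.
3. The circuit $C$ is converted by Lemma 5, and its output is the target. Each input user $z$ is cautious with threshold one, and is joined to $g_z$ by a link of probability $1/2$. This link plays the role of the coin $z$.

All degrees are at most six. Also $n=M'J+O(SD')$ and $M'J\ge S^{1+\eta}/4$. Hence $n=(1+o(1))M'J$, and $S\le n\le S^2$ for large $S$.

If $\psi$ is true, the attacker probes $z$ by befriending its $D'$ paths and then $g_z$. If the link exists, it also befriends $z$. The probes and the final derivation take $O(S^\eta D'(J+\log S))\le S^{5\eta}\le n^\varepsilon$ requests.

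Suppose $\psi$ is false. By Lemma 5(b) for part 3, the user $z$ accepts only after $g_z$ does, and only if their link exists. So that link cannot help to befriend $g_z$, and nothing about it is learned until $g_z$ accepts. Lemma 5(b) thus applies to part 2 as well. In particular, each path can be befriended only in order from its first user, and $g_z$ accepts only after all its paths are complete.

An attacker with $(1-\varepsilon)n$ requests completes at most $(1-\varepsilon)n/J\le(1-\varepsilon/2)M'$ paths. Let $P$ be the set of these paths. If $g_z$ accepts, then
$$\Pr_y[\Gamma'(z,y)\in P]=1>|P|/M'+\delta .$$
By Lemma 2, this holds for fewer than $2^\kappa\le S^{1-\eta}$ coins $z$. The attack is therefore simulated by a probing strategy with at most $S^{1-\eta}$ probes, and it succeeds only if that strategy certifies $C$. Since $n\le S^2$, halving the $\gamma$ of Theorem 1 completes the proof. □

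### B. Consequences

In the first two corollaries, $\varepsilon$ and $\gamma$ are as in Theorem 3. We may take $\gamma$ to be rational.

**Corollary 1.** *In Linked ACCU, it is PSPACE-hard to distinguish instances where budget $n^\varepsilon$ yields expected benefit at least $2^{n^\gamma}/4$ from instances where budget $(1-\varepsilon)n$ yields at most $2n+1$. If the budget is imposed only in expectation, the optimal benefit is PSPACE-hard to approximate within $\Omega(n^{1-\varepsilon})$. Both statements hold with $B_f(u)>B_{fof}(u)>0$ for all users $u$.*

*Proof.* In Theorem 3, set $B_{fof}=1$ and $B_f=2$ everywhere, except that $B_f(v^*)=B=2^{\lfloor n^\gamma\rfloor}$. Apart from befriending $v^*$, the total benefit is at most $2n$. This gives the first statement.

By Markov's inequality, a strategy with expected budget $n^\varepsilon$ exceeds $(1-\varepsilon)n$ requests with probability $O(n^{\varepsilon-1})$. If $\psi$ is false, its expected benefit is therefore $O(Bn^{\varepsilon-1})$. If $\psi$ is true, benefit $B/2$ is attainable. □

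The next consequence has no counterpart for deterministic networks, where an optimal attack is just a list of users. Say that a strategy has *size* $s$ if a Boolean circuit of size $s$ computes the next request from the history and a random string drawn at the start. We place no limit on the time spent finding this circuit.

**Corollary 2.** *Unless PSPACE = AM, for every constant $c_1$ there are infinitely many networks as in Theorem 3 with the following property. We have $\mathrm{Succ}(n^\varepsilon)\ge1-2^{-n^\gamma}$, but every strategy of size $n^{c_1}$ and budget $(1-\varepsilon)n$ succeeds with probability less than $2^{-n^\gamma/2}$.*

*Proof.* Suppose otherwise. Then for all but finitely many true formulas, the network has a strategy of this size and budget with success probability at least $2^{-n^\gamma/2}$.

In an Arthur–Merlin protocol for $\psi$, Merlin first sends such a circuit. Arthur cuts its execution off at the budget. Consider the set of pairs of a link outcome and a random string on which the strategy succeeds. This is a set of bit strings recognizable in polynomial time. If $\psi$ is true, its density is at least $2^{-n^\gamma/2}$. If $\psi$ is false, its density is at most $2^{-n^\gamma}$, whatever Merlin sent.

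The set lower bound protocol of Goldwasser and Sipser [24] distinguishes densities that differ by a factor of two, in a constant number of rounds. Constant-round protocols collapse to AM [25], so PSPACE ⊆ AM. □

The equality PSPACE = AM would collapse the polynomial hierarchy to its second level. Corollary 2 applies in particular to every randomized polynomial-time attacker, including the greedy strategies of [1].

Finally, in *stochastic Boolean function evaluation* [8], one probes the inputs of a given function until its value is determined, and minimizes the expected number of probes. Probing every input of a nonconstant circuit of size $S$ is an $S$-approximation, so the exponent below is best possible.

**Corollary 3.** *For every $\varepsilon\in(0,1)$, the optimal expected cost of evaluating a monotone circuit of size $S$, with unit costs and uniform inputs, is PSPACE-hard to approximate within $S^{1-\varepsilon}$.*

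*Proof.* Take $C$ from Theorem 1 with parameter $\varepsilon/3$, and let $S_0$ be its size. Let $H$ be the AND of $S_0$ OR gates, each on $\lceil2\log S_0\rceil$ new coins. Then $\Pr[H=0]\le1/S_0$, and certifying $H$ takes at least $S_0$ probes. The circuit $C\vee H$ has size $S=O(S_0\log S_0)$.

If $\psi$ is true, run the strategy of Theorem 1(a), and probe everything if it fails. The expected cost is at most $2S_0^{\varepsilon/3}$.

If $\psi$ is false, note that a monotone circuit is known to equal 1 only once it is certified. So an evaluator stops within $S_0^{1-\varepsilon/3}$ probes with probability at most $1/S_0+2^{-S_0^\gamma}\le1/2$. Its expected cost is at least $S_0^{1-\varepsilon/3}/2$. The ratio of the two bounds exceeds $S^{1-\varepsilon}$ for large $S_0$. □

## V. Conclusion

Without links among cautious users, the best attack on one target is found by sorting its neighbors. With such links, it is PSPACE-hard to tell whether $n^\varepsilon$ requests almost surely suffice or $(1-\varepsilon)n$ requests almost surely fail, even with bounded degrees and thresholds at most two. Unless P = PSPACE, any efficient method for assessing this vulnerability must therefore rely on further structure in the network.

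These are worst-case results, and the construction uses long chains of cautious users. It does not settle the approximability of ACCU with many unlinked cautious users, which is the setting of [1]. We also do not know whether a polynomial gap remains PSPACE-hard when every threshold equals one, or when cautious users form only a bounded number of layers.
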